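# Nearly Tight Iteration Bounds for Safe and Sparse Newton Methods in Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe and sparse Newton method (SSNS) of Tang and Qiu solves entropic-regularized optimal transport (OT) by shifted Newton steps on a sparsified Hessian. It converges globally and is eventually quadratic, but these guarantees do not bound its iteration count. We determine, up to logarithmic factors, the best worst-case bound that retuning the method can achieve in terms of $R=\|x_0-x^*\|/\eta$, the initial dual distance divided by the regularization parameter.

First, with its original threshold rule and step sizes at most one, SSNS can need $\Omega(R)$ iterations to reduce the gradient norm by a factor of four, even on $3\times3$ problems. Second, on a family of one-dimensional problems, every choice of thresholds, shifts and step sizes needs $\Omega((R/\log R)^{2/3})$ iterations, provided that the objective never exceeds its initial value and nonzero step sizes are at least inverse polynomial in the problem size. Third, we attain the exponent $2/3$. A new threshold and step size rule needs $O((RJ)^{2/3}+J^2)$ linear solves, where $J$ is logarithmic in the accuracy, and it retains quadratic local convergence.

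The upper bound uses no momentum and holds for every quasi-self-concordant convex function with a minimizer. To our knowledge, the exponent $2/3$ was previously obtained for this class only by accelerated schemes.

## 1 Introduction

Entropic regularization [7] turns discrete OT into a smooth convex problem. Given positive probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$ with $n\ge m$, a cost matrix $M$, and $\eta>0$, one minimizes

$$f(x)=\eta\sum_{i,j}T_{ij}-\alpha^Ta-\beta^Tb,\qquad T_{ij}=e^{(\alpha_i+\beta_j-M_{ij})/\eta}.\tag{1}$$

Here $\beta_m=0$, and $x$ collects the remaining dual variables.

Newton's method converges quickly near the minimizer $x^*$ [3], but its linear systems are dense. Tang et al. [17] proposed sparsifying them, and Tang and Qiu [18] developed this idea into SSNS. Writing $g_k=\nabla f(x_k)$, their iteration has the form

$$(B_k+\lambda_kI)p_k=-g_k,\qquad x_{k+1}=x_k+\xi_kp_k,\tag{2}$$

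where $B_k$ is a sparsified Hessian, $\lambda_k$ is a shift, and $\xi_k$ is a step size. They prove global convergence and a quadratic local rate.

These results leave the length of the global phase open. In Table 1 of [18], decreasing $\eta$ tenfold raises the iteration count from 13 to 120 in one experiment and from 11 to 68 in the other. We ask how long this phase can be, and how much of it can be removed by better choices of $B_k$, $\lambda_k$ and $\xi_k$. We measure difficulty by

$$R=\|x_0-x^*\|/\eta.$$

If $x_0=0$, the costs lie in $[0,1]$, and all marginal entries are at least $ne^{-1/\eta}$, then $R\le3\sqrt{2n}/\eta$ (Lemma 7).

**Contribution** Our results are as follows.

1. **A limit on retuning.** When a uniform grid is translated under squared distance, iteration (2) can need $\Omega((R/\log R)^{2/3})$ steps for all choices of its parameters. This assumes that the iterates stay in the initial sublevel set and that nonzero step sizes are at least $n^{-O(1)}$. Exact Hessians and heavy-ball momentum do not help (Theorem 3).
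2. **A method that reaches the limit.** A descent method of the form (2), using the sparsifier of [18], achieves $\|g_k\|<\varepsilon$ in $O((RJ)^{2/3}+J^2)$ iterations, where $J=1+\log(\|g_0\|/\varepsilon)$. It does not need to know $R$, and it converges quadratically near $x^*$ (Theorems 1 and 2).
3. **A polynomial gap for SSNS.** The original threshold rule can force $\Omega(R)$ iterations, for all shifts and all step sizes at most one. With its default exponent, the lower bound is $\Omega(\sqrt n/\eta)$ once $1/\eta$ exceeds a constant multiple of $\log n$ (Theorem 4).

## 2 Background and Related Work

**Notation** We write $g$ and $H$ for the gradient and Hessian of $f$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural.

**The objective** Let $\tilde T$ and $\tilde b$ omit the last column of $T$ and the last entry of $b$. Then

$$g=\begin{bmatrix}T\mathbf 1-a\\ \tilde T^T\mathbf 1-\tilde b\end{bmatrix},\qquad H=\frac1\eta\begin{bmatrix}\operatorname{diag}(T\mathbf 1)&\tilde T\\ \tilde T^T&\operatorname{diag}(\tilde T^T\mathbf 1)\end{bmatrix}\succ0.$$

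A convex $C^3$ function on a Euclidean space is *$K$-quasi-self-concordant* [2, 8] if

$$|D^3f(x)[u,u,v]|\le K\|v\|\,u^TH(x)u\quad\text{for all }x,u,v.\tag{3}$$

Each exponent in (1) has gradient of norm at most $\sqrt2/\eta$. Hence (1) satisfies (3) with $K=2/\eta$, the value we use for OT.

**The SSNS algorithm** Given $\delta\ge0$, the sparsifier of [18] makes two passes. In each column $j<m$, it marks as many of the smallest entries of $T$ as possible, subject to their sum being at most $\delta$. In each row, it then applies the same selection to the marked entries and unmarks the rest. The matrix $H_\delta$ is obtained by deleting the marked entries from the off-diagonal blocks of $H$. The diagonal is unchanged. Theorems 1 and 2 of [18] give

$$\|H-H_\delta\|\le\delta/\eta,\qquad H_\delta\succ0.\tag{4}$$

SSNS uses $B_k=H_{\delta_k}(x_k)$ with $\delta_k=\nu_0\|g_k\|^\gamma$, where $\nu_0>0$ and $\gamma\ge1$ are fixed. Its shift is an adaptive multiple of $\|g_k\|$. The default exponent is $\gamma=1$, and the default step sizes lie in $[0.1,1]$. We represent a rejected step by $\xi_k=0$.

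**Computational OT** Later sparse Newton methods add a low-rank term [19], or work with the semi-dual and tie the sparsification error to the shift [15]. We know of no matching upper and lower iteration bounds for the family (2).

Outside this family, box-constrained Newton methods [1, 6] need a number of steps nearly linear in $\max_{ij}|M_{ij}|/\eta$, and interior point methods depend only logarithmically on this ratio [6]. He [10] derives lower bounds for the box-constrained methods from their bounded step length. Iteration (2) has no such restriction. Wang [20] analyzes the Sinkhorn algorithm on the time scale $1/\eta$.

**Newton-type methods** Gradient-dependent shifts are studied in [11, 12]. Under (3), Doikov [8] proves an iteration bound of order $KD\log(1/\varepsilon)$ for gradient-regularized Newton steps, where $D$ is the diameter of the initial sublevel set. Carmon et al. [5] obtain the exponent $2/3$ through Monteiro–Svaiter acceleration [13], and [8] gives another accelerated scheme. Theorem 1 obtains this exponent with plain descent steps, and its leading term contains only the power $2/3$ of the logarithm. The oracle lower bound in [5] does not apply to (1), whose Hessian essentially reveals the cost matrix.

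We borrow the interpretation of a shifted Newton step as an inexact proximal step [13, 16], and the multiplicative adjustment of the shift [4, 18]. One estimate in our proof is a path-length bound in the spirit of [9]. Theorem 3 uses the classical idea of letting only one new coordinate become active per step [14].

## 3 The Proposed Algorithm

### 3.1 Choosing the sparsification threshold

Let $\Delta$ contain the deleted entries of $T$. Then $H_\delta$ is the Hessian formed from $T-\Delta$, plus the diagonal matrix

$$\eta^{-1}\operatorname{diag}(\Delta\mathbf 1,\tilde\Delta^T\mathbf 1).$$

Keeping the original diagonal therefore introduces a second shift, which can be as large as $\delta/\eta$. SSNS adapts its explicit shift to the quality of its steps, but does not adapt this one.

We control both with one parameter $t_k\in(0,1]$:

$$\lambda_k=Kt_k\|g_k\|,\qquad B_k\succeq0,\qquad \|B_k-H(x_k)\|\le t_k\lambda_k/8.\tag{5}$$

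For OT, (4) shows that $B_k=H_{\delta_k}(x_k)$ satisfies (5) with

$$\delta_k=t_k^2\|g_k\|/4.$$

### 3.2 Step size selection

Consider a unit step $p$ with the exact Hessian, and let $A=p^T(g(x+p)-g(x))$. The main observation, proved in a more general form in Lemma 6, is

$$\|g(x)\|^2-\|g(x+p)\|^2\ge2\lambda A-K^2A^2.$$

A long step that meets little curvature reduces the objective. A step that meets enough curvature to make $A$ a suitable multiple of $\lambda/K^2$ reduces the gradient norm. We arrange that one of these two things always happens, by monitoring

$$\varphi_k(\xi)=\frac{K^2}{\lambda_k}\,\xi p_k^T\big(g(x_k+\xi p_k)-g_k\big).$$

By convexity, $\varphi_k$ is nondecreasing on $[0,\infty)$. It is also continuous, with $\varphi_k(0)=0$.

**Algorithm 1** Safe and sparse Newton method with a curvature test.

**Input:** $x_0$, $K$, and a tolerance $\varepsilon$. Set $t_0=1$. For $k=0,1,\dots$:

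1. If $\|g_k\|<\varepsilon$, return $x_k$.
2. Choose $\lambda_k$ and a symmetric $B_k$ as in (5), and solve $(B_k+\lambda_kI)p_k=-g_k$.
3. *Full step.* If $\varphi_k(1)\le3/4$, set $\xi_k=1$ and $t_{k+1}=t_k/2$.
4. *Short step.* Otherwise set $t_{k+1}=2t_k$ and $\bar\xi=\min\{1,\lambda_k/(K\|B_kp_k\|)\}$, with $\bar\xi=1$ if $B_kp_k=0$.
   - If $\varphi_k(\bar\xi)\le3/4$, set $\xi_k=\bar\xi$.
   - If not, use bisection to find $\xi_k\in(0,\bar\xi)$ with $1/4\le\varphi_k(\xi_k)\le3/4$.
5. Set $x_{k+1}=x_k+\xi_kp_k$.

Each iteration solves one linear system, and no step is rejected.

## 4 Theoretical Guarantees on Convergence

The first theorem bounds the entire run. All proofs are in Appendix A.

**Theorem 1** (Global complexity)**.** *Let $f$ be a $K$-quasi-self-concordant convex function with a minimizer $x^*$, where $K>0$. Let $0<\varepsilon\le\|g_0\|$, and put $r_0=K\|x_0-x^*\|$ and $J=1+\log(\|g_0\|/\varepsilon)$. Algorithm 1 decreases $f$ at every step and stops after at most*

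$$64(r_0J)^{2/3}+O(J^2)$$

*iterations, with an absolute implied constant. Iteration $k$ uses $O(J+\log(r_0+k+1))$ gradient evaluations, and*

$$\xi_k\ge\frac{\varepsilon}{8\|g_0\|(r_0+k+1)}.$$

For OT we have $r_0=2R$. Under the normalization in Section 1, the bound is $O(n^{1/3}\eta^{-2/3}J^{2/3}+J^2)$.

The local guarantee of SSNS is also preserved.

**Theorem 2** (Quadratic local convergence)**.** *Suppose in addition that $H(x^*)\succ0$, as holds for (1). If Algorithm 1 is run without its stopping test and never reaches $x^*$ exactly, then $x_k\to x^*$, all steps are eventually full, and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

## 5 Worst-Case Examples

### 5.1 A lower bound for every tuning

Our first example transports a uniform grid to a translate of itself under squared distance. The method may choose its parameters with full knowledge of the solution.

**Theorem 3** (Limit on retuning)**.** *Let $n=m\ge4$ be even and let $0<\xi_{\min}\le1$. Set*

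$$a=b=\frac{\mathbf 1}n,\qquad M_{ij}=\Big(\frac{2n+i-j}{3n}\Big)^2,\qquad L=40\log\frac n{\xi_{\min}},\qquad\eta=\frac2{9nL}.$$

*Starting from $x_{-1}=x_0=0$, consider any sequence satisfying*

$$(B_k+\lambda_kI)p_k=-g_k,\qquad x_{k+1}=x_k+\xi_kp_k+\omega_k(x_k-x_{k-1}).$$

*Assume that, at every step,*

- *$|B_k|\le H(x_k)$ entrywise, $\lambda_k\ge0$, and $|\omega_k|\le1$;*
- *$\xi_k=0$ or $\xi_k\ge\xi_{\min}$;*
- *$f(x_{k+1})\le f(x_0)$.*

*Then $\|g_k\|\ge\|g_0\|/4$ for all $k<n/2$. Moreover, $n\le R\le20n^{3/2}L$. Consequently, reaching $\|g_k\|<\|g_0\|/4$ takes*

$$\Omega\Big(\big(R/\log(R/\xi_{\min})\big)^{2/3}\Big)$$

*iterations.*

The condition on $B_k$ includes the exact Hessian and every way of deleting entries from it.

To compare the two bounds, take $\xi_{\min}=n^{-2}$ and $\varepsilon=\|g_0\|/4$. Then $R=O(n^{3/2}\log n)$, so Theorem 1 shows that Algorithm 1 satisfies the hypotheses for large $n$. On this problem it takes between $n/2$ and $O(n\log^{2/3}n)$ iterations. Thus the exponent $2/3$ is optimal for this class.

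### 5.2 A lower bound for the SSNS threshold

The second example consists of small blocks whose potentials must move a constant distance. Each block contains one entry just below the threshold. Deleting that entry barely changes the Hessian in norm, but it strongly damps the required motion.

**Theorem 4** (Cost of the original threshold)**.** *Fix $\nu_0>0$ and $\gamma\ge1$. There are $c,C>0$, depending only on $\nu_0$ and $\gamma$, with the following property. Let $n\ge3$ be odd, with $n=3$ if $\gamma>2$, and let $1/\eta\ge C\log n$. There is an $n\times n$ problem with costs in $[0,1]$ such that, for $x_0=0$,*

$$\frac1{4\eta}\le R\le\frac{3\sqrt{2n}}\eta,\qquad \|g_0\|\ge cn^{-1/\gamma}.$$

*On this problem, every iteration (2) with $B_k=H_{\delta_k}(x_k)$, $\delta_k=\nu_0\|g_k\|^\gamma$, $\lambda_k\ge0$ and $\xi_k\in[0,1]$ satisfies*

$$\|g_k\|\ge\|g_0\|/4\qquad\text{for all }k\le c\,n^{1/\gamma-1/2}/\eta.$$

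Taking $n=3$ gives $\Omega(R)$ for every fixed $\nu_0$ and $\gamma$. For $\gamma=1$, SSNS needs $\Omega(\sqrt n/\eta)$ iterations, whereas Algorithm 1 achieves the same reduction in $O(n^{1/3}\eta^{-2/3})$ iterations.

## 6 Conclusion

The global convergence theorem for SSNS cannot be strengthened to a bound sublinear in $R$ without changing the method. Changing its threshold, shift and step size rules lowers the exponent to $2/3$, and no tuning covered by Theorem 3 lowers it further. The improvement comes from counting a step that meets curvature as progress on the gradient norm.

**Limitations** The bounds match as functions of $R$, up to logarithms. We do not claim that they match for every pair $(n,\eta)$, or that the dependence on $J$ is optimal. Theorem 3 does not cover interleaved Sinkhorn updates, and it weakens for exponentially small step sizes. Methods outside (2), such as those in [1, 6], can have better iteration bounds for OT. Finally, we count iterations and give no bound on the number of retained Hessian entries. The constants are not optimized, and we report no experiments.

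## A Proof of Theorems

### A.1 Proof of Theorem 1

We begin with standard consequences of (3), and then analyze one iteration.

**Lemma 5.** *For any $x$ and $d$, let $A=d^T(g(x+d)-g(x))$. Then*

$$\|g(x+d)-g(x)-H(x)d\|\le KA.$$

*If $K\|d\|\le1$, then also*

$$A\le(e-1)\,d^TH(x)d,\qquad f(x+d)-f(x)-g(x)^Td\le(e-2)\,d^TH(x)d.$$

*Proof.* Put $\chi(s)=d^TH(x+sd)d\ge0$, so that $A=\int_0^1\chi(s)\,ds$. For a unit vector $v$, Taylor's formula and (3) give

$$v^T\big(g(x+d)-g(x)-H(x)d\big)=\int_0^1(1-s)D^3f(x+sd)[d,d,v]\,ds\le KA.$$

Also $|\chi'|\le K\|d\|\chi$. If $K\|d\|\le1$, it follows that $\chi(s)\le e^s\chi(0)$. Integrating against $1$ and $1-s$ proves the remaining claims. □

**Lemma 6.** *Define $\Psi_k=\log\|g_k\|^2+t_k^2/16$ and $h_k=\xi_k/\lambda_k$. Every iteration of Algorithm 1 satisfies:*

*(i) $t_k\le1$ and $\xi_k\ge t_k/2$;*

*(ii) $\Psi_{k+1}\le\Psi_k-t_k^2/32$;*

*(iii) $\|x_{k+1}-x_k+h_kg_{k+1}\|\le1/K$;*

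*(iv) $f(x_{k+1})<f(x_k)$.*

*Proof.* Drop the index $k$, and write $g^+=g_{k+1}$ and $d=\xi p$.

(i) Suppose inductively that $t\le1$. Since $B\succeq0$,

$$\|p\|\le\frac1{Kt},\qquad\|Bp\|\le\|g\|,\qquad p^TBp\le\frac{\|g\|^2}{4\lambda}=\frac{\lambda}{4K^2t^2}.\tag{6}$$

Together with (5), this gives $p^THp\le3\lambda/(8K^2t^2)$. For $0<s\le t$ we have $K\|sp\|\le1$, so Lemma 5 yields

$$\varphi(s)\le\tfrac38(e-1)(s/t)^2<\tfrac34(s/t)^2.\tag{7}$$

The step is therefore full whenever $t=1$. Since $t$ is a power of two, the next value of $t$ is again at most one. Furthermore, (6) gives $\bar\xi\ge t$, and (7) gives $\varphi(t/2)<1/4$. Hence $\xi\ge t/2$.

(ii) Let $z=g^+-g-\xi Bp$, and abbreviate $\varphi=\varphi(\xi)\le3/4$. We have $d^T(g^+-g)=\lambda\varphi/K^2$. Lemma 5, (5) and (6) give

$$\|z\|\le\frac{\lambda\varphi}K+\|B-H\|\,\|p\|\le\frac\lambda K\Big(\varphi+\frac18\Big)\le\frac\lambda K.\tag{8}$$

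Next,

$$g+\lambda p=-Bp,\qquad g^++\lambda p=-(1-\xi)Bp+z.\tag{9}$$

Taking squared norms in (9) and subtracting gives

$$\|g\|^2-\|g^+\|^2=\|Bp\|^2-\|z-(1-\xi)Bp\|^2+2\lambda p^T(g^+-g).$$

By convexity of the squared norm,

$$\|z-(1-\xi)Bp\|^2\le(1-\xi)\|Bp\|^2+\|z\|^2/\xi.$$

Using (8) and $\lambda/K=t\|g\|$, we obtain

$$\|g\|^2-\|g^+\|^2\ge\frac1\xi\Big(\|\xi Bp\|^2+t^2\|g\|^2\big[2\varphi-(\varphi+\tfrac18)^2\big]\Big).\tag{10}$$

The expression in square brackets increases on $[0,3/4]$. It equals $-1/64$ at $0$ and $23/64$ at $1/4$.

For a full step, (10) gives $\|g^+\|^2\le(1+t^2/64)\|g\|^2$. Since $t$ is halved, the change in $\Psi$ is at most $t^2/64-3t^2/64=-t^2/32$.

For a short step, there are two cases. Either $\varphi\ge1/4$, or $\xi=\bar\xi<1$ and hence $\|\xi Bp\|=t\|g\|$. In both cases, (10) gives $\|g^+\|^2\le(1-t^2/4)\|g\|^2$. Since $t$ is doubled, the change in $\Psi$ is at most $-t^2/4+3t^2/16=-t^2/16$.

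(iii) By (9),

$$\lambda(d+hg^+)=-(1-\xi)\,\xi Bp+\xi z.$$

For a full step, the first term vanishes. For a short step, $\|\xi Bp\|\le\lambda/K$. In both cases, (8) proves the claim.

(iv) Note that $-g^Td=\xi p^T(B+\lambda I)p\ge\lambda\|d\|^2$. If $K\|d\|\ge1$, convexity gives

$$f(x)-f(x+d)\ge-d^Tg^+\ge\lambda\|d\|^2-\frac{3\lambda}{4K^2}>0.$$

If $K\|d\|<1$, then $H\preceq B+\lambda I$ implies $d^THd\le-g^Td$. Lemma 5 gives $f(x+d)-f(x)\le(3-e)g^Td<0$. □

We now prove the theorem. Suppose that $\|g_k\|\ge\varepsilon$ for $0\le k\le N$. The plan is to bound the sum of $t_k^2$ through the gradient norm, and the sum of $1/t_k$ through the distance travelled.

**The sum of squares.** We have

$$\Psi_0-\Psi_N\le2\log(\|g_0\|/\varepsilon)+1/16\le2J-1.$$

Lemma 6(ii) therefore gives

$$\sum_{k<N}t_k^2\le64J.\tag{11}$$

Partition $\{0,\dots,N\}$ into *epochs* according to the value of $\lfloor\Psi_0-\Psi_k\rfloor$. There are at most $2J$ epochs, and each is an interval. Within an epoch, $\log\|g_k\|^2$ varies by at most $17/16<\log4$. Gradient norms in one epoch thus differ by a factor of at most two.

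**The path length.** Put

$$r_k=K\|x_k-x^*\|,\qquad F_k=f(x_k)-f(x^*),\qquad\ell_k=Kh_k\|g_{k+1}\|.$$

Lemma 6(iii) gives $K\|x_{k+1}-x^*+h_kg_{k+1}\|\le r_k+1$. Squaring and using convexity,

$$r_{k+1}^2+2K^2h_kF_{k+1}+\ell_k^2\le(r_k+1)^2.\tag{12}$$

In particular, $r_k\le r_0+k$. Summing (12), with $\bar r=r_0+N$, yields

$$\sum_{k<N}\big(2K^2h_kF_{k+1}+\ell_k^2\big)\le r_0^2+\sum_{k<N}(2r_k+1)\le\bar r^2.\tag{13}$$

Convexity and Lemma 6(iii) also give

$$K(F_k-F_{k+1})\ge Kg_{k+1}^T(x_k-x_{k+1})\ge\|g_{k+1}\|(\ell_k-1).$$

By Lemma 6(iv), we may replace $\ell_k-1$ in the outer inequality by $w_k=\max\{\ell_k-1,0\}$.

Let $I$ be the set of steps $k<N$ for which $k+1$ belongs to a given epoch. For $k\in I$, summing the later decreases gives

$$KF_{k+1}\ge\frac12\|g_{k+1}\|\sum_{l\in I,\ l>k}w_l.$$

Hence

$$\sum_{k\in I}\big(2K^2h_kF_{k+1}+\ell_k^2\big)\ge\sum_{\substack{k,l\in I\\k<l}}w_kw_l+\sum_{k\in I}w_k^2\ge\frac12\Big(\sum_{k\in I}w_k\Big)^2.$$

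By (13) and the Cauchy–Schwarz inequality over the epochs, $\sum_{k<N}w_k\le2\sqrt J\,\bar r$. Consequently,

$$\sum_{k<N}\ell_k\le N+2\sqrt J\,\bar r\le4\sqrt J\,\bar r.\tag{14}$$

**Counting the steps.** Since $t_N\le t_0$, at least $N/2$ steps are full. Let $\mathcal G$ contain those full steps for which $k$ and $k+1$ lie in the same epoch. Then $|\mathcal G|\ge N/2-2J$. For $k\in\mathcal G$,

$$\ell_k=\frac{\|g_{k+1}\|}{t_k\|g_k\|}\ge\frac1{2t_k}.$$

Hölder's inequality, (11) and (14) now give

$$|\mathcal G|\le\Big(\sum_{k\in\mathcal G}t_k^2\Big)^{1/3}\Big(\sum_{k\in\mathcal G}\frac1{t_k}\Big)^{2/3}\le(64J)^{1/3}(8\sqrt J\,\bar r)^{2/3}=16(J\bar r)^{2/3}.$$

Therefore

$$N\le4J+32(Jr_0)^{2/3}+32(JN)^{2/3}.$$

By Young's inequality, the last term is at most $N/2+O(J^2)$. This proves the iteration bound.

**Step sizes and gradient evaluations.** Lemma 6(ii) gives $\|g_k\|\le2\|g_0\|$, and (12) gives $\ell_k\le r_0+k+1$. A full step with $\|g_{k+1}\|\ge\varepsilon$ must therefore have

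$$t_k\ge\frac{\varepsilon}{2\|g_0\|(r_0+k+1)}.$$

Only full steps decrease $t_k$, and they halve it. By induction, every executed step has

$$t_k\ge\frac{\varepsilon}{4\|g_0\|(r_0+k+1)}.\tag{15}$$

The bound on $\xi_k$ follows from Lemma 6(i).

Suppose that bisection is needed, and put $\chi(s)=p^TH(x+sp)p$. By (3) and (6), $|\chi'|\le\chi/t$. For $s\ge t/2$, it follows that

$$\int_0^s\chi\ge t(1-e^{-1/2})\chi(s)\ge t\chi(s)/3.$$

Since $\varphi(s)$ is proportional to $s\int_0^s\chi$, we have $(\log\varphi)'\le5/t$ on this range. By (7), the target interval $\{1/4\le\varphi\le3/4\}$ lies in this range, so its length is at least $t/5$. Bisection finds it in $O(\log(2/t))$ evaluations. Inequality (15) completes the proof. □

### A.2 Proof of Theorem 2

Theorem 1 and the monotonicity of $\Psi_k$ imply $g_k\to0$. Convexity and $H(x^*)\succ0$ give $\|g(x)\|\ge c\min\{1,\|x-x^*\|\}$ for some $c>0$. Hence $x_k\to x^*$.

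By (5), $B_k+\lambda_kI\succeq H(x_k)$. For large $k$, we therefore have

$$\|p_k\|=O(\|g_k\|),\qquad\varphi_k(1)=O(\|g_k\|/t_k).$$

For a full step, Lemma 5 gives

$$\|g_{k+1}\|\le\big(\lambda_k+\|B_k-H(x_k)\|\big)\|p_k\|+Kp_k^T(g_{k+1}-g_k)=O(\|g_k\|^2).$$

Every short step at least halves the ratio $\|g_k\|/t_k$. By the last estimate, every sufficiently late full step does so too. Thus $\varphi_k(1)\to0$, and eventually all steps are full. Near $x^*$, the quantities $\|g(x)\|$ and $\|x-x^*\|$ are comparable, which gives the stated rate. □

### A.3 Proof of Theorem 3

Both examples use the following elementary bound.

**Lemma 7.** *If $M_{ij}\in[0,1]$ and all entries of $a$ and $b$ are at least $ne^{-1/\eta}$, then $\|x^*\|_\infty\le3$.*

*Proof.* All entries of the optimal plan are at most one, so $\alpha_i^*+\beta_j^*\le1$. Each row and each column contains an entry of size at least $e^{-1/\eta}$, and for that entry $\alpha_i^*+\beta_j^*\ge-1$.

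Since $\beta_m^*=0$, all $\alpha_i^*$ are at most $1$, and at least one is at least $-1$. It follows that $-2\le\beta_j^*\le2$ for every $j$, and then that $\alpha_i^*\ge-3$ for every $i$. □

**The size of $R$.** Lemma 7 gives $R\le3\sqrt{2n}/\eta\le20n^{3/2}L$. Some optimal entry is at least $n^{-2}$, and all costs are at least $1/9$. Hence

$$2R\ge\frac1{9\eta}-2\log n\ge2n.$$

**The sublevel set.** At $x_0=0$, all entries of $T$ are at most $e^{-nL/2}\le n^{-2}$. Thus $f(x_0)\le1$ and $\|g_0\|\le\sqrt{2/n}$.

If $f(x)\le1$, substituting $\alpha_i+\beta_j=M_{ij}+\eta\log T_{ij}$ into (1) gives

$$\sum_{i,j}\big(T_{ij}-n^{-2}\log T_{ij}\big)\le2/\eta.$$

Each summand is at least $\max\{T_{ij}/2,\ n^{-2}|\log T_{ij}|\}$. In particular, $|\alpha_i+\beta_j|\le3n^2$. Using $\beta_m=0$, we conclude that every iterate satisfies

$$\sum_{i,j}T_{ij}\le4/\eta,\qquad\|x_k\|_\infty\le6n^2.\tag{16}$$

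It follows that $v_k=\xi_kp_k$ satisfies $\|v_k\|_\infty\le24n^2$.

**One new row per iteration.** Define

$$\zeta=\frac{4e^{1-L}}\eta,\qquad \rho=\frac{49n^3\zeta}{\eta\xi_{\min}},\qquad \tau=96n^2\rho.$$

Since $n\ge4$ and $L\ge55$, we have $5\cdot10^6\le n^{12}$ and $L^3\le e^{L/4}$. Therefore

$$\frac{n^2\tau}\eta\le\frac{5\cdot10^6\,n^{10}L^3e^{-L}}{\xi_{\min}}\le\frac{n^{22}e^{-3L/4}}{\xi_{\min}}\le1.\tag{17}$$

In particular, $\rho\le1/2$ and $\zeta\le1/(2n)$.

For a dual vector $v$, let $\operatorname{osc}_k(v)$ be the difference between the largest and smallest of its row coordinates $v_{k+1},\dots,v_n$. We claim that, for $k<n/2$,

$$\operatorname{osc}_k(x_k-x_{k-1})\le k\tau,\qquad\operatorname{osc}_k(x_k)\le k^2\tau.\tag{18}$$

This holds for $k=0$. Suppose that it holds for $k$. By (17), $\operatorname{osc}_k(x_k)\le\eta$. Also,

$$M_{i+1,j}-M_{ij}\ge\frac2{9n}=\eta L.$$

For $i\ge k+2$, we thus have $T_{ij}\le e^{1-L}T_{k+1,j}$. By (16),

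$$(T\mathbf 1)_i\le\zeta\qquad(i\ge k+2).\tag{19}$$

If $\xi_k=0$, then $v_k=0$. Otherwise, row $i$ of the Newton system reads

$$\frac{n\lambda_k}{\xi_k}(v_k)_i=1-n(T\mathbf 1)_i-\frac n{\xi_k}(B_kv_k)_i.$$

For $i\ge k+2$, the absolute row sum of $B_k$ is at most $2\zeta/\eta$. The right-hand side therefore differs from $1$ by at most

$$n\zeta+\frac{48n^3\zeta}{\eta\xi_{\min}}\le\rho.$$

Thus $\lambda_k>0$, and all these coordinates of $v_k$ are within relative error $\rho$ of $\xi_k/(n\lambda_k)$. That common value is at most $2\|v_k\|_\infty\le48n^2$. In either case, $\operatorname{osc}_{k+1}(v_k)\le\tau$. Since $|\omega_k|\le1$, the update formula proves (18) for $k+1$.

For $k<n/2$, (19) shows that at least $n/2$ gradient coordinates have magnitude at least $1/(2n)$. Hence

$$\|g_k\|\ge\frac1{2\sqrt{2n}}\ge\frac{\|g_0\|}4.\qquad\square$$

### A.4 Proof of Theorem 4

**The instance.** Write $n=2q+1$. For a sufficiently small $\sigma_0>0$, depending only on $\nu_0$ and $\gamma$, set

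$$\sigma=\sigma_0q^{1/2-1/\gamma},\qquad\theta=\nu_0(\sigma_0/16)^\gamma,\qquad w=\frac1{3q+1+q\theta+q\sigma}.$$

The hypothesis on $n$ ensures that $\sigma\le\sigma_0$. Both $\sigma$ and $\theta$ can therefore be made uniformly small, and $1/(6q)\le w\le1/(3q)$. All $O(\cdot)$ constants in this proof are absolute.

For $s=1,\dots,q$, call the entries $(2s-1,2s-1)$, $(2s-1,2s)$ and $(2s,2s-1)$ *strong*, and call $(2s,2s)$ *weak*. The entry $(n,n)$ is also strong. All other entries are *remote*. Their costs are

$$M_{ij}=\begin{cases}\eta\log(1/w)&\text{for strong entries},\\ \eta\log(1/(\theta w))&\text{for weak entries},\\ 1&\text{for remote entries}.\end{cases}$$

The marginals are

$$a_{2s-1}=(2+\sigma)w,\qquad a_{2s}=(1+\theta)w,\qquad a_n=w,$$

$$b_{2s-1}=2w,\qquad b_{2s}=(1+\theta)w,\qquad b_n=(1+q\sigma)w.$$

Both sum to one.

On the box $\|x\|_\infty\le1/4$, each remote entry is at most $e^{-1/(2\eta)}$. Choose $C$ large enough that all costs lie in $[0,1]$, Lemma 7 applies, and the remote mass in any row or column is at most $\min\{\sigma,\theta\}w/16$ throughout this box.

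Split the variables into $q$ blocks $(\alpha_{2s-1},\alpha_{2s},\beta_{2s-1},\beta_{2s})$ and one scalar block $\alpha_n$. A subscript $\mathrm b$ denotes restriction to a block.

**The gradient is large throughout the box.** Let $u=(1,1,-1,-1)^T$. In a four-variable block, the strong and weak entries cancel from $u^Tg_{\mathrm b}$. Hence $|u^Tg_{\mathrm b}+\sigma w|\le\sigma w/8$, and

$$\|g(x)\|\ge\frac7{16}\sigma w\sqrt q\ge\frac{\sigma}{16\sqrt q}\qquad(\|x\|_\infty\le1/4).\tag{20}$$

At $x_0=0$, each four-variable block has gradient norm at most $9\sigma w/8$, and the scalar block has gradient norm at most $\sigma w/16$. Thus $\|g_0\|\le\frac{19}{16}\sigma w\sqrt q$.

It follows that $\|g(x)\|\ge\|g_0\|/4$ throughout the box. In particular, $x^*$ lies outside it. Together with (20) and Lemma 7, this proves the stated bounds on $\|g_0\|$ and $R$. It remains to show that the iterates leave the box slowly.

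**An invariant.** For a four-variable block, put

$$P=\begin{bmatrix}1&0&1&0\\1&0&0&1\\0&1&1&0\end{bmatrix},$$

whose kernel is spanned by $u$. For the scalar block, put $P=[1]$. In both cases, $PP^T\succeq I/2$ and $\|P\|\le2$.

Let $y=Px_{\mathrm b}/\eta$. The strong entries of the block are $we^{y_i}$. Its weak entry, if present, is $\theta we^{y_2+y_3-y_1}$. We show that

$$\|y\|\le432\sigma\quad\text{in every block}\tag{21}$$

until the iterates leave the box. Initially $y=0$.

Assume that the current point is in the box and satisfies (21). For small $\sigma_0$, the matrix $E=\operatorname{diag}(e^{y_i})$ has its diagonal entries in $[2/3,3/2]$, and each weak entry lies in $[\theta w/2,2\theta w]$. Expanding the exponentials gives

$$g_{\mathrm b}/w=P^Ty+\psi,\qquad\|\psi\|_1\le\tfrac54\sigma+O(\theta\|y\|+\|y\|^2)\le2\sigma.\tag{22}$$

In particular, $\|g\|\le C_1\sigma/\sqrt q$ for an absolute constant $C_1$. Combining this with (20), and taking $\sigma_0$ small enough, we obtain

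$$3\theta w\le\theta/q\le\nu_0\|g\|^\gamma\le(16C_1)^\gamma\theta/q<w/2.$$

Thus every strong entry exceeds the threshold, while the other entries of each row or column sum to at most the threshold. The sparsifier deletes exactly the weak and remote entries outside the last column, regardless of how ties are broken.

The Newton system is consequently block diagonal. With $\pi=p_{\mathrm b}/\eta$ and $\Lambda=\eta\lambda_k/w$, each block is

$$G\pi=-(P^Ty+\psi),\qquad G=P^TEP+V.\tag{23}$$

Here $V$ is a positive diagonal matrix with $\Lambda I\preceq V\preceq(\Lambda+1)I$. In a four-variable block, the deleted weak entry remains on the diagonal twice, so

$$\operatorname{tr}V\ge\theta.\tag{24}$$

Set $Q=PG^{-1}P^T$ and $\kappa=1/(18(1+\Lambda))$. Since $P^TEP\preceq G\preceq(9+\Lambda)I$,

$$\kappa I\preceq Q\preceq E^{-1}\preceq\tfrac32I.\tag{25}$$

We also claim that

$$\|PG^{-1}\psi\|\le\frac{12\|\psi\|_1}{1+\Lambda}.\tag{26}$$

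This is immediate for the scalar block. For $\Lambda\ge1$, it follows from $\|G^{-1}\|\le1/\Lambda$.

In the remaining case, conjugating $G$ by $\operatorname{diag}(u)$ gives $\mathcal L+V$, where $\mathcal L$ is a weighted graph Laplacian. The inverse of this matrix is entrywise nonnegative, and $\mathbf 1^TV(\mathcal L+V)^{-1}=\mathbf 1^T$. Hence $\|VG^{-1}\psi\|_1\le\|\psi\|_1$. It follows that

$$\|P^TEPG^{-1}\psi\|=\|\psi-VG^{-1}\psi\|\le2\|\psi\|_1.$$

The lower bounds on $PP^T$ and $E$ give $\|PG^{-1}\psi\|\le6\|\psi\|_1$, which proves (26).

The next value of $y$ is

$$y^+=(I-\xi_kQ)y-\xi_kPG^{-1}\psi.$$

Since $0\le\xi_k\le1$, equations (22), (25) and (26) give

$$\|y^+\|\le(1-\xi_k\kappa)\|y\|+\xi_k\kappa\cdot432\sigma\le432\sigma.$$

This proves (21).

**The speed of the iterates.** The same estimates give $\|P\pi\|=O(\sigma)$. For the scalar block, this already bounds the step.

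For a four-variable block, write $\pi=su+\pi'$ with $\pi'\perp u$. Then $\|\pi'\|\le\sqrt2\|P\pi\|=O(\sigma)$. Multiplying (23) by $u^T$ gives

$$s\operatorname{tr}V+u^TV\pi'=-u^T\psi.$$

By (22) and (24), $|s|\le2\sigma/\theta+\|\pi'\|$.

Every step taken from inside the box therefore satisfies

$$\|x_{k+1}-x_k\|_\infty\le C_2\eta\sigma/\theta$$

for an absolute constant $C_2$. The iterates remain in the box for all

$$k\le\frac{\theta}{4C_2\eta\sigma}=\frac{\theta}{4C_2\sigma_0}\cdot\frac{q^{1/\gamma-1/2}}\eta.$$

Since $n/3\le q\le n/2$, the theorem follows. □
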